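# Minimax specification testing under strong spatial dependence on a lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for testing a parametric regression function against Hölder alternatives when the data lie on a lattice whose spacing may shrink. The regressors form a Gaussian field with rough paths, and both regressors and errors have spectra of Matérn order. The alternatives are sufficiently smooth and are measured on a cube that the regressors fill. Fixed and polynomially expanding domains are covered. Under infill, the usual cost of a nonparametric alternative can vanish: with at most three regressors, smooth alternatives can be detected uniformly at the rate that applies to a single slope coefficient. With four or more this is impossible. The rate is attained by a series test that estimates no covariance and controls size in every finite sample, for any stationary errors. When there is no nugget effect, a variant tests linearity at the same rate in a spatial autoregression with unknown, translation invariant and exponentially decaying weights.

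## 1 Introduction

Consistent specification tests pay for their breadth with a loss of local power. With $n$ independent observations on $k$ regressors, alternatives of smoothness $s>k/4$ can be detected uniformly only at distance $n^{-2s/(4s+k)}$ from the null (Ingster, 1993; Guerre and Lavergne, 2002; see also Horowitz and Spokoiny, 2001). The series test of Hong and White (1995), with $p\to\infty$ terms, has power at distance $p^{1/4}n^{-1/2}$.

Gupta and Qu (2022) carry that test, and its rate, over to spatially dependent data on general networks. Gupta, Qu, Srisuma and Zhang (2026) do the same for varying coefficients. Both papers bound the eigenvalues of the error covariance above and below, which rules out infill asymptotics. The excluded case is the one in which the range of dependence is long compared with the distance between sites. It is the standard framework of geostatistics (Stein, 1999), and Müller and Watson (2024) show its relevance to economic data.

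For this case, Bolin and Wallin (2024) and Datta and Stein (2025) characterize when a linear slope can be estimated consistently on a fixed domain. Huang (2026) shows that the shape of a nonlinear effect is identified when the covariate is rough enough. We ask how small a departure from a parametric form can be detected, and whether the best test needs a model of the dependence.

We answer both questions for lattice data with rough Gaussian regressors, spectra of Matérn order and sufficiently smooth alternatives. The minimax rate depends on two effective sample sizes, $M$ and $N$, and equals

$$
\rho_n=M^{-2s/(4s+k)}+
\begin{cases}
N^{-1/2}, & k\le 3,\\
N^{-1/2}(\log N)^{1/4}, & k=4,\\
N^{-2s/(4s+k-4)}, & k\ge 5.
\end{cases}
\tag{1.1}
$$

Here $N^{-1/2}$ is the parametric rate, which cannot be improved even against one known smooth direction. With fixed spacing $M=N=n$, and the classical rate returns. Under infill $M$ is much larger than $N$, and for smooth enough alternatives the problem behaves as if it had four fewer regressors.

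For example, take a fixed planar domain, exponential covariances and $k\le3$. All alternatives in a Hölder class with $s>3k/4$ are then detectable at distance $n^{-1/2}$, measured on a cube that the regressors fill. This holds uniformly over the class, and not merely along fixed directions.

The rate is attained by a test whose size is controlled in every sample, under nothing more than stationarity of the errors given the regressors. We also take up a question with which Gupta and Qu end, that of allowing unknown weights in the response equation together with unknown error dependence. For polynomial null hypotheses and no nugget, unknown weights that are translation invariant and decay exponentially cost nothing in rate. Our results concern lattices, so they do not contain those of Gupta and Qu for general networks.

Several ingredients come from earlier work.

- Shift tests go back to Lotwick and Silverman (1982), and our size argument is that of Harris (2020). Wi et al. (2026) prove asymptotic validity of a shift test of covariate significance on increasing domains.
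- Making a statistic blind to shifted regressors is a device of Lei and Bickel (2021).
- Datta and Stein (2025) use differencing for slopes. Linton and Mammen (2008) use the fact that filtering produces a regression that is additive in lags.
- Hall and Yatchew (2007) show that data on derivatives improve nonparametric estimation.
- Our lower bound uses Ingster's random sign method. Laurent, Loubes and Marteau (2012) treat the analogous sequence model with unequal variances.

The main new step is Proposition 4.1, which bounds from below the information in a single realized design at all frequencies at once.

Section 2 gives the setup and Section 3 the test. Section 4 contains the minimax theory, Section 5 treats spatial autoregressions and Section 6 concludes. Proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm of a vector, the volume of a region and the size of a finite set. For an operator, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\preceq$ is the positive semidefinite order. The coordinate vectors are $e_1,\dots,e_d$. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line, and $\asymp$ means equality up to such constants.

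## 2 Setup

Let $d\ge2$, $\mathbb T=\{1,\dots,m\}^d$ and $n=m^d$. Unit $t$ is located at $\delta t$, where $\delta=\delta_n\in[1/m,1]$, so the domain has side $L=m\delta$. We observe $(y_t,x_t)$ for $t\in\mathbb T$, with

$$
y_t=\theta(x_t)+u_t,\qquad x_t=X(\delta t)\in\mathbb R^k .
\tag{2.1}
$$

The errors may have an unknown constant mean, which serves as the intercept. For a known family $\{f_\alpha:\alpha\in\mathcal A\subset\mathbb R^{d_\alpha}\}$, the null hypothesis is

$$
H_0:\ \theta=f_{\alpha_0}\ \text{ for some }\alpha_0\in\mathcal A .
$$

Departures are measured on a fixed cube $\mathcal X$. After shifting and rescaling the regressors we take $\mathcal X=[0,1]^k$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathcal X)$, and put

$$
\|g\|^2=\int_{\mathcal X}\Big(g-\int_{\mathcal X}g\Big)^2,\qquad
\Delta(\theta)=\inf_{\alpha\in\mathcal A}\|\theta-f_\alpha\| .
$$

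For $s>0$ let $s_0=\lceil s\rceil-1$. The Hölder seminorm $[g]_s$ is the supremum of $|\partial g(x)-\partial g(x')|/|x-x'|^{s-s_0}$ over all partial derivatives $\partial$ of order $s_0$ and all $x,x'\in\mathbb R^k$ with $0<|x-x'|\le1$. Alternatives satisfy $[\theta]_s\le A$, for a fixed $A>0$.

## 3 Test statistic

Choose positive integers $r,b,q,K,J,B$. The nominal level is $1/(B+1)$. Define the difference of order $r$ and step $b$ by

$$
(Dy)_t=\sum_{i=0}^r(-1)^i\binom ri y_{t+ibe_1}.
$$

Let $\mathcal S_K$ be the space of continuous functions on $\mathbb R^k$ that are polynomials of degree at most $q$ in each variable on every cell of the grid $K^{-1}\mathbb Z^k$. Let $\Pi$ be the orthogonal projection in $L^2(\mathcal X)$ onto the members of $\mathcal S_J$ that integrate to zero over $\mathcal X$. With $W=(B+1)(r+1)$, put

$$
\mathcal N=\{ie_1:|i|\le W\},\qquad
T=\{t:\ t+bi\in\mathbb T\text{ for all }i\in\mathbb Z^d\text{ with }|i|_\infty\le W\}.
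$$

For $Y\in\mathbb R^T$, solve the additive least squares problem

$$
\min_{g_i\in\mathcal S_K,\ i\in\mathcal N}\ \sum_{t\in T}\Big(Y_t-\sum_{i\in\mathcal N}g_i(x_{t+bi})\Big)^2 .
\tag{3.1}
$$

Take the solution whose coefficients in the Lagrange nodal basis have minimum norm, and set $\mathcal HY=\Pi\hat g_0$. The map $\mathcal H$ is linear and depends only on the regressors.

We apply $\mathcal H$ to the differenced null residuals and to shifted copies of them. For a field $v$ on the lattice and an integer $a$, write $v^{(a)}=(v_{t+a(r+1)be_1})_{t\in T}$. Define

$$
V_a(\alpha)=\big\|\mathcal H\{D(y-f_\alpha(x))\}^{(a)}\big\|^2,\qquad
\mathscr T_n=\inf_{\alpha\in\mathcal A}\Big\{V_0(\alpha)-\max_{0<|a|\le B}V_a(\alpha)\Big\}.
$$

The test rejects when $\mathscr T_n>0$.

The own-site regressor $x_t$ enters the differenced residual only when $a=0$, and (3.1) controls for the other sites involved. So $V_0$ contains signal and noise, while the other $V_a$ contain essentially only noise, with the same distribution. They replace a covariance estimate.

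**Theorem 3.1.** *Suppose that $(u_t)_{t\in\mathbb Z^d}$ is strictly stationary conditionally on $X$. Under $H_0$, for every $n$ and every choice of $r,b,q,K,J$ that depends only on the regressors,*

$$
P(\mathscr T_n>0\mid X)\le 1/(B+1).
$$

No moment or mixing condition is needed. The proof uses only stationarity of $Du$, so it also covers unit root errors with stationary increments.

## 4 Asymptotic theory

### 4.1 Information in the design

**Assumption R.1.** $X$ is a stationary Gaussian field on $\mathbb R^d$ with continuous paths, not depending on $n$. For some $H\in(0,1)$, the eigenvalues of its spectral density matrix lie between $c(1+|\omega|)^{-2H-d}$ and $C(1+|\omega|)^{-2H-d}$.

**Assumption R.2.** The field $u$ is strictly stationary and independent of $X$. Apart from its mean, it is a linear process in independent, uniformly sub-Gaussian innovations with mean zero and variance one. For some $\nu>0$ and $\sigma=\sigma_n\in[0,1]$, its spectral density satisfies

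$$
f_u(\lambda)\asymp\delta^{2\nu}(\delta+|\lambda|)^{-2\nu-d}+\sigma^2,\qquad\lambda\in[-\pi,\pi]^d .
$$

A Gaussian Matérn field of smoothness $\nu$, sampled at spacing $\delta$ with a Gaussian nugget of variance $\sigma^2$, satisfies R.2. Only the orders of the spectra are restricted.

Put $\beta=\nu+d/2$. From now on $b$ is the smallest positive integer with $b^{\beta}\delta^{\nu}\ge\sigma$, so $b=1$ when there is no nugget. Define

$$
\ell=b\delta,\qquad n_*=n/b^d,\qquad \tau^2=b^{2\beta}\delta^{2\nu},\qquad M=n/\tau^2,\qquad N=M\ell^{2H}.
$$

Thus $\ell$ is the finest spatial scale that the nugget does not mask, and $n_*$ is the number of sites at that resolution. Since $b\le2\delta^{-\nu/\beta}$, $n_*=L^d\ell^{-d}$ and $N=L^d\ell^{-2(\beta-H)}$, we have for large $n$

$$
\ell\le2,\qquad n_*\ge n^{c},\qquad n^{c}\le N\le 4M\le 4n^{2\beta/d}.
\tag{4.1}
$$

**Assumption R.3.** For some $\epsilon_0>0$ and all large $n$, $n_*\ell^{kH}\ge n^{\epsilon_0}$. In addition, either (a) $L=1$ for all $n$, or (b) $L\ge n^{\epsilon_0}$ for all large $n$.

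In case (a) the first requirement is equivalent to $kH<d$. On a fixed domain the regressors need not visit $\mathcal X$, so we need the counterpart of a design density that is bounded below. Fix $c_0>0$, and in case (a) let

$$
\Omega=\big\{\,|\{v\in[0,1]^d:X(v)\in E\}|\ge c_0|E|\ \text{ for all Borel }E\subset\mathcal X\,\big\}.
$$

In case (b) let $\Omega$ be the sure event.

If $kH<d$ and the components of $X$ are independent copies of one field, the occupation measure has a continuous density (Pitt, 1978; Xiao, 2007). That density is bounded below on some cube. Hence $\Omega$ occurs almost surely for one of countably many choices of the original cube and of $c_0$. Our proofs do not use this fact.

Let $\phi_j$, $j\in\{0,1,\dots\}^k$, be the orthonormal cosine basis of $L^2(\mathcal X)$.

**Proposition 4.1.** *Let R.1 and R.3 hold, and let $1\le W\le(\log n)^3$. Let $K$ be a power of two with $K^k\le n_*^{1-\epsilon_1}$, for some $\epsilon_1>0$. There are events $\Omega_n$, determined by $X$, with $P(\Omega\setminus\Omega_n)\to0$, on which*

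$$
\sum_{t\in T}\Big(\sum_{|i|_\infty\le W}g_i(x_{t+bi})\Big)^2
\ \ge\ cn\sum_j\min\{1,\ell^{2H}|j|^2\}\langle g_0,\phi_j\rangle^2
\tag{4.2}
$$

*for all $g_i\in\mathcal S_K$ simultaneously.*

The differenced errors have spectral density at most $C\tau^2$. The information about the $j$th coefficient of $\theta$ is therefore at least of order $\min\{M,N|j|^2\}$. It grows with frequency because neighbouring sites have nearly equal regressors, so their differences reveal the gradient of $\theta$. The variance of a quadratic statistic then involves $\sum_{j\neq0}|j|^{-4}$, which is finite exactly when $k\le3$.

### 4.2 The minimax rate

**Assumption R.4.** For all $\alpha,\alpha'\in\mathcal A$,

$$
[f_\alpha]_s\le A/2,\qquad [f_\alpha-f_{\alpha'}]_s\le C|\alpha-\alpha'|,\qquad \|f_\alpha-f_{\alpha'}\|\asymp|\alpha-\alpha'| .
$$

For $s>1$ this covers the linear model with unrestricted slopes. Recall $\rho_n$ from (1.1). It tends to zero by (4.1).

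**Assumption R.5.** The integers $r\ge\beta$, $q\ge\max(1,s_0)$ and $B$ are fixed, and $J\asymp\rho_n^{-1/s}$. The integer $K$ is a power of two and, for some $\epsilon_1>0$ and all large $n$,

$$
K^k\le n_*^{1-\epsilon_1},\qquad K^{-s}\le\ell^H\rho_n .
$$

The existence of such a $K$ is a lower bound on $s$, made explicit in the examples below.

**Theorem 4.1.** *Let R.1–R.5 hold.*

*(1) For large $n$, on the event $\Omega_n$ of Proposition 4.1, every $\theta$ with $[\theta]_s\le A$ and $\Delta(\theta)>0$ satisfies*

$$
P_\theta(\mathscr T_n\le0\mid X)\le C\rho_n/\Delta(\theta).
$$

*(2) Suppose also that $u$ is Gaussian, and fix $\alpha_0\in\mathcal A$ and $\epsilon>0$. There is $c_*>0$ such that, for large $n$ and with probability at least $1-\epsilon$ over $X$, every test $\varphi$ satisfies*

$$
\inf_{[\theta]_s\le A,\ \Delta(\theta)\ge c_*\rho_n}E_\theta(\varphi\mid X)\ \le\ E_{f_{\alpha_0}}(\varphi\mid X)+\epsilon .
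$$

*This includes tests that know the distribution of $u$.*

With Theorem 3.1, this shows that $\rho_n$ is the minimax rate, conditionally on the design. Neither ignorance of the covariance nor finite-sample validity affects the rate. The orders of the spectra enter the choice of tuning constants, but a poor choice cannot invalidate the test.

**Corollary 4.1.** *Let R.1, R.2 and R.4 hold, with $L=1$, $kH<d$ and $s>k\beta/d$. Then R.3 holds and R.5 can be met. Moreover, $\rho_n\asymp N^{-1/2}$ if and only if*

$$
k\le3\quad\text{and}\quad s\ge k(\beta-H)/(4H).
$$

*In that case Theorem 4.1(1) also holds with $J\asymp\ell^{-4H/k}$, which does not depend on $s$.*

Substituting in (1.1) and R.5 gives the following examples.

| Design | Conditions | Minimax rate |
|---|---|---|
| Fixed spacing, $\delta=1$ | $s>k/4$ | $n^{-2s/(4s+k)}$ |
| $L=1$, $d=2$, $H=\nu=1/2$, $\sigma=0$ | $k\le3$, $s>3k/4$ | $n^{-1/2}$ |
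| The same with $\sigma=1$ | $k\le3$, $s>3k/4$ | $n^{-1/3}$ |
| $\delta=n^{-\varrho}$, $H=\nu$, $\sigma=0$ | $0<\varrho<\min\{1/d,1/(kH)\}$, $s$ large | second term of (1.1), with $N=n$ |

In the last row, an arbitrarily small polynomial amount of infill gives the rate $n^{-1/2}$ when $k\le3$ and the alternatives are smooth enough.

**Remark 1.** Let $u$ be Gaussian with covariance matrix $\Sigma$ on $\mathbb T$. For any fixed Lipschitz $g$, including a linear one, Lemmas B.1 and B.2 give $E\{g(x)'\Sigma^{-1}g(x)\}\le CN$. No test therefore detects $f_{\alpha_0}+o(N^{-1/2})g$, which is why we call $N^{-1/2}$ the parametric rate.

The statistic of Gupta and Qu does not attain this rate, even with $\Sigma$ known. For a simple null in the span of the series, it is a standardized noncentral $\chi^2_p$ variable. Against $f_{\alpha_0}+CN^{-1/2}g$ the noncentrality is $O_p(1)$, so power tends to size as $p\to\infty$.

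## 5 Models with unknown SAR weights in responses

Now let the data be the restriction to $\mathbb T$ of the spatial autoregression (SAR)

$$
y_t=\sum_{i\ne0}w_iy_{t+i}+\theta(x_t)+u_t,\qquad t\in\mathbb Z^d .
\tag{5.1}
$$

The null hypothesis is $\theta\in\mathcal P$, where $\mathcal P$ is a linear space of polynomials of degree at most $q$ that contains the constants. Linearity is the leading case. In this section $\Delta(\theta)=\inf_{f\in\mathcal P}\|\theta-f\|$.

**Assumption SAR.1.** The weights are nonrandom and unknown, and $\sum_i|w_i|e^{\gamma|i|_\infty}\le\bar\lambda$ for given $\gamma>0$ and $\bar\lambda<1$. Also $|\theta(x)|\le A(1+|x|)^A$, and $\sigma\le\delta^\nu$, so that $b=1$.

We take the solution of (5.1) given by the Neumann series. Then

$$
(Dy)_t=\sum_iF_i\{\theta(x_{t+i})+u_{t+i}\},\qquad \sum_i|F_i|e^{\gamma|i|_\infty}\le C,
\tag{5.2}
$$

where $F$ has transfer function $(1-e^{\mathrm i\lambda_1})^r/(1-\sum_iw_ie^{\mathrm i\,i'\lambda})$. The denominator has modulus at most 2, so Parseval's identity gives $\sum_iF_i^2\ge1/2$. We can therefore fix $R_0$, depending only on $\gamma,\bar\lambda$ and $r$, such that $\sum_{|i|_\infty\le R_0}F_i^2\ge1/4$.

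Let $S_n=\lceil(\log n)^2\rceil$. Construct $\mathcal H$ as in Section 3, but with $W=(B+1)S_n$, with $\mathcal N=\{i:|i|_\infty\le W\}$, and with $\Pi$ projecting onto the orthogonal complement of $\mathcal P$ in $\mathcal S_J$. Put

$$
V_a=\sum_{|h|_\infty\le R_0}\big\|\mathcal H\big((Dy)_{t+aS_ne_1-h}\big)_{t\in T}\big\|^2 .
$$

Reject when $V_0^{1/2}>\max_{0<|a|\le B}V_a^{1/2}+n^{-r}$. Neither the weights nor the error covariance is estimated.

**Theorem 5.1.** *Let R.1–R.3, R.5 and SAR.1 hold. There are events $\Omega_n$, determined by $X$, with $P(\Omega\setminus\Omega_n)\to0$, on which the following hold for large $n$, conditionally on $X$ and uniformly in the weights.*

*(1) If $\theta\in\mathcal P$, the rejection probability is at most $1/(B+1)$.*

*(2) If $[\theta]_s\le A$ and $\Delta(\theta)>0$, it is at least $1-C\rho_n/\Delta(\theta)$.*

*For Gaussian errors the rate $\rho_n$ cannot be improved, in the sense of Theorem 4.1(2), even when the weights are known to be zero.*

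## 6 Conclusion

Strong spatial dependence can make functional form easier to test. For rough Gaussian regressors on a shrinking lattice and smooth enough alternatives, it removes four dimensions from the testing problem. A test that is valid in finite samples attains the resulting rate.

We have not determined the rate for irregular sites, for differentiable regressor fields, or for smoothness below that required by R.5. We have also not studied power in small samples.

## Appendix A. Proofs of theorems and propositions

### Proof of Theorem 3.1

Condition on $X$. For every $a\in\mathbb Z$ put $V_a=\|\mathcal H(Du)^{(a)}\|^2$. This sequence is stationary, and under $H_0$ it equals $V_a(\alpha_0)$ for $|a|\le B$. Let $E_j$ be the event that $V_j>V_a$ whenever $0<|a-j|\le B$. The events $E_0,\dots,E_B$ are disjoint and equally likely, and rejection implies $E_0$. ∎

### Proof of Proposition 4.1

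Fix a small $\kappa>0$. In case (a), let $\Omega_n'$ be the part of $\Omega$ on which

$$
|X(v)-X(v')|\le n^\kappa\ell^H\quad\text{for all }v,v'\in[0,1]^d\text{ with }|v-v'|\le\ell(\log n)^4 .
$$

By Lemma B.1(i) and Kolmogorov's criterion, $X$ is Hölder of every order below $H$ on $[0,1]^d$. Since $\ell\ge1/n$, we get $P(\Omega\setminus\Omega'_n)\to0$. In case (b), let $\Omega_n'$ be the sure event.

Call a statement *likely* if the probability that it fails while $\Omega_n'$ occurs decays faster than any power of $n$. All such bounds below are uniform, so polynomially many may be combined. We never condition on $\Omega'_n$.

Split $T$ into its residue classes modulo $(W+1)b$. Each class has $n'\asymp n_*/W^d$ points, and $|T|\asymp n$. It suffices to show that, for a given class $\mathcal C$, (4.2) is likely with $\mathcal C$ and $n'$ in place of $T$ and $n$. That statement concerns only $X$, so we may enlarge the probability space separately for each class.

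*Step 1: an independent component.* Let $\mathbb L$ be the set of points of $\mathbb T$ congruent to those of $\mathcal C$ modulo $b$. By Lemma B.1(ii), the covariance matrix of $(x_t)_{t\in\mathbb L}$ is at least $c_1\ell^{2H}I$. Choose a negative power of two $\eta\asymp\ell^H$ with $\eta^2\le c_1\ell^{2H}/2$. Then

$$
x_t=z_t+\eta\xi_t,\qquad t\in\mathbb L,
$$

where the $\xi_t$ are independent $N(0,I_k)$ vectors, independent of the Gaussian array $z$. The covariance of $z$ lies between one half of that of $x$ and that of $x$. By Gaussian tail bounds and Lemma B.1(i), it is likely that

$$
|x_{t+bi}-z_t|\le n^\kappa\eta\qquad\text{for all }t\in\mathcal C,\ |i|_\infty\le W .
\tag{A.1}
$$

*Step 2: the $z_t$ fill $\mathcal X$ at scale $\eta$.* Write $\#Q$ for the number of $t\in\mathcal C$ with $z_t\in Q$. We show that it is likely that every dyadic cube $Q\subset\mathcal X$ of side $\eta$ satisfies

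$$
\#Q\ge cn'|Q| .
\tag{A.2}
$$

Let $\ell'\le3$ be an integer multiple of $\ell$. Split $\mathcal C$ into $(\ell'/\ell)^d$ subclasses modulo $(W+1)b\ell'/\ell$. On each subclass, Lemma B.1(ii) gives a second decomposition $z_t=z_t'+\zeta\xi'_t$ of the same kind, with $\zeta=c\ell'^H$.

Take cubes $Q\subset Q^*$, where $Q^*$ has side at most $\zeta/\log n$. In one subclass, condition on $z'$ and on the set of $t$ with $z_t\in Q^*$. It is likely that all these $t$ have $z'_t$ within distance $\zeta\log n$ of $Q^*$. The logarithm of the $N(z_t',\zeta^2I)$ density then varies by at most $C$ on $Q^*$. So these points fall in $Q$ independently, each with probability at least $c|Q|/|Q^*|$.

By Chernoff's bound, it is likely that a sum of independent indicators is at least half its mean minus $(\log n)^2$. Summing over subclasses, it is likely that

$$
\#Q\ \ge\ c\,\frac{|Q|}{|Q^*|}\,\#Q^*-(\ell'/\ell)^d(\log n)^2 .
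\tag{A.3}
$$

Suppose $Q$ is dyadic with side $h\in[\eta,n^{-3\kappa}]$. Let $Q^*$ be a dyadic ancestor with side of order $n^{2\kappa}h$. Let $\ell'$ be the smallest multiple of $\ell$ with $\ell'^H\ge n^{3\kappa}h$. Then $\ell'\le2(n^{3\kappa}h)^{1/H}\le2$, so (A.3) applies, and

$$
\frac{n'h^k}{(\ell'/\ell)^d}\ \ge\ cW^{-d}n^{-3\kappa d/H}\,L^dh^{k-d/H}.
$$

At $h=\eta$, the factor $L^dh^{k-d/H}$ is of order $n_*\ell^{kH}\ge n^{\epsilon_0}$. In case (b) it is also at least $n^{\epsilon_0}$ at $h=1$, and hence at least $cn^{\epsilon_0}$ on all of $[\eta,1]$. For small $\kappa$ the last term of (A.3) is therefore negligible relative to $n'|Q|$. Thus (A.2) passes from $Q^*$ to $Q$, with a smaller constant. This holds for $h=\eta$ in case (a), and for every $h\in[\eta,n^{-3\kappa}]$ in case (b).

In case (a), $\eta\le n^{-3\kappa}$ for small $\kappa$, so it remains to prove (A.2) for cubes $Q^*$ with side of order $n^{2\kappa}\eta$. Every $v\in[0,1]^d$ is within $CW\ell$ of $\delta t$ for some $t\in\mathcal C$. Suppose $X(v)$ lies in the cube concentric with $Q^*$ and of half its side. Then $z_t\in Q^*$, by (A.1) and the definition of $\Omega_n'$. Hence

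$$
c_02^{-k}|Q^*|\le C(W\ell)^d\,\#Q^* .
$$

This is (A.2), because $n'\asymp(W\ell)^{-d}$.

In case (b), first let $Q$ have side $h>n^{-3\kappa}$, and take $\ell'\in[1,3]$. Then $\zeta\asymp1$, and each subclass has of the order of $(L/W)^d$ points. On a subclass, $z'$ has bounded means and covariance at most $CI$. A chi-squared tail bound shows that it is likely that at least half of its points have $|z_t'|\le C$.

Given $z'$, each such point has $z_t\in Q$ independently, with probability at least $ch^k$. Since $(L/W)^dh^k\ge n^c$ for small $\kappa$, (A.2) is likely for $Q$. Every dyadic cube of side $\eta$ is reached from a cube of this size by at most $C/\kappa$ applications of (A.3). This completes Step 2.

*Step 3: a local inequality.* The spaces $\mathcal S_K$ are nested along powers of two, so we may replace $K$ by $\max(K,1/\eta)$. By R.3 and (4.1) we still have $n_*/K^k\ge n^c$, with $c$ independent of $\kappa$.

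For $v\in\mathcal X\cap\eta\mathbb Z^k$, let $R_v=\mathcal X\cap(v+[-\eta,\eta]^k)$. Condition on $z$ and on the $x_t$ with $t\in\mathbb L\setminus\mathcal C$. This fixes $x_{t+bi}$ for all $t\in\mathcal C$ and $0<|i|_\infty\le W$. The $x_t$ with $t\in\mathcal C$ remain independent, with laws $N(z_t,\eta^2I)$.

If $z_t\in R_v$, this law has density at least $c\eta^{-k}$ on $R_v$. It is therefore a mixture that gives weight $c$ to the uniform law on $R_v$. Condition also on the mixture labels. By (A.2), it is likely that we obtain a set $\mathcal I\subset\{t\in\mathcal C:z_t\in R_v\}$ with $|\mathcal I|\ge cn'\eta^k$, on which the $x_t$ are independent and uniform on $R_v$.

Let $\psi$ be an orthonormal basis, under this uniform law, of the mean-zero functions in the restriction of $\mathcal S_K$ to $R_v$. Equivalence of norms for polynomials on a cell gives $|\psi(x)|^2\le C(K\eta)^k$.

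The vectors $\big(\sum_{i\ne0}g_i(x_{t+bi})\big)_{t\in\mathcal I}$ form a subspace that is fixed by the conditioning and contains the constants. By (A.1) for $i\neq0$, its dimension is at most $p=CW^d(n^\kappa K\eta)^k$. For small $\kappa$ we have $|\mathcal I|/p\ge n^c$.

Let $\bar g_v$ be the average of $g_0$ over $R_v$. By Lemma B.3 it is likely that, for all $g_i\in\mathcal S_K$,

$$
\sum_{t\in\mathcal C:\ z_t\in R_v}\Big(\sum_ig_i(x_{t+bi})\Big)^2\ \ge\ cn'\int_{R_v}(g_0-\bar g_v)^2 .
$$

A point belongs to at most $3^k$ of the sets $R_v$. The sum over all of $\mathcal C$ is therefore at least $cn'\mathcal E$, where $\mathcal E=\sum_v\int_{R_v}(g_0-\bar g_v)^2$.

*Step 4: patching.* Let $\chi_v$ be the multilinear hat functions of the grid $\eta\mathbb Z^k$. They sum to one on $\mathcal X$, and $|\nabla\chi_v|\le C/\eta$. Put $\tilde g=\sum_v\bar g_v\chi_v$. Then

$$
g_0-\tilde g=\sum_v(g_0-\bar g_v)\chi_v,\qquad
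\nabla\tilde g=\sum_v(\bar g_v-g_0)\nabla\chi_v .
$$

Hence $\int_{\mathcal X}(g_0-\tilde g)^2+\eta^2\int_{\mathcal X}|\nabla\tilde g|^2\le C\mathcal E$. Since $\int_{\mathcal X}|\nabla\tilde g|^2=\pi^2\sum_j|j|^2\langle\tilde g,\phi_j\rangle^2$, it follows that

$$
\sum_j\min\{1,\eta^2|j|^2\}\langle g_0,\phi_j\rangle^2\le C\mathcal E .
$$

This proves the inequality for $\mathcal C$. Take $\Omega_n$ to be the event that (4.2) holds. ∎

### Proof of Theorem 4.1(1)

Condition on $X$ and work on $\Omega_n$.

*The operator $\mathcal H$.* Suppose $Y_t=\sum_{i\in\mathcal N}g_i(x_{t+bi})$ with $g_i\in\mathcal S_K$. Applying (4.2) to the functions $\hat g_i-g_i$ gives

$$
\mathcal HY=\Pi g_0 .
\tag{A.4}
$$

Let $\Gamma$ be the operator on mean-zero functions with eigenfunctions $\phi_j$, $j\neq0$, and eigenvalues $1+\ell^{-2H}|j|^{-2}$. For any $Y$, the fitted vector in (3.1) has norm at most $|Y|$. So (4.2) gives $\|\Gamma^{-1/2}(\hat g_0-\int_{\mathcal X}\hat g_0)\|^2\le C|Y|^2/n$, and therefore

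$$
\mathcal H\mathcal H^*\preceq Cn^{-1}\Pi\Gamma\Pi .
$$

The rank of $\Pi$ is at most $CJ^k$. By the min-max principle, the $i$th largest eigenvalue of $\Pi\Gamma\Pi$ is at most $1+C\ell^{-2H}i^{-2/k}$. Using $\tau^2=n/M$, we obtain

$$
\tau^2\|\mathcal H\|^2\le\frac CN,\qquad
\tau^2\|\mathcal H^*\mathcal H\|_F\le C\Big\{\frac{J^{k/2}}M+\frac1N\Big(\sum_{i\le CJ^k}i^{-4/k}\Big)^{1/2}\Big\}\le C\rho_n^2 .
\tag{A.5}
$$

For the last inequality, the sum is of order $1$, $\log J$ or $J^{k-4}$ according as $k\le3$, $k=4$ or $k\ge5$. Now substitute $J\asymp\rho_n^{-1/s}$ and use (1.1).

*The signal.* Lagrange interpolation approximates $g$ by a member of $\mathcal S_K$ with uniform error at most $CK^{-s}[g]_s$. Since $\|\mathcal H\|\le Cn^{-1/2}\ell^{-H}$, (A.4) and R.5 give, for $|a|\le B$,

$$
\big\|\mathcal H\{Dg(x)\}^{(a)}-\mathbf 1(a=0)\,\Pi g\big\|\le CK^{-s}\ell^{-H}[g]_s\le C\rho_n[g]_s .
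\tag{A.6}
$$

Interpolation in $\mathcal S_J$ likewise gives $\|g\|-C\rho_n[g]_s\le\|\Pi g\|\le\|g\|$.

Write $\Delta=\Delta(\theta)$, $\Delta_\alpha=\|\theta-f_\alpha\|$ and $\mu_a(\alpha)=\mathcal H\{D(\theta-f_\alpha)(x)\}^{(a)}$. By R.4,

$$
\big|\,\|\mu_0(\alpha)\|-\Delta_\alpha\big|\le C\rho_n,\qquad
\|\mu_a(\alpha)\|\le C\rho_n\ \ (a\ne0),\qquad
\|\mu_a(\alpha)-\mu_a(\alpha')\|\le C|\alpha-\alpha'| .
$$

We may assume that $\Delta/\rho_n$ exceeds a large constant, since the claim is trivial otherwise. Then $\|\mu_0(\alpha)\|^2-\|\mu_a(\alpha)\|^2\ge\Delta_\alpha^2/2$ for all $\alpha$ and all $a\ne0$.

*The noise.* Put $Z_a=\mathcal H(Du)^{(a)}$, so that $V_a(\alpha)=\|\mu_a(\alpha)+Z_a\|^2$. By stationarity, $E\|Z_a\|^2$ does not depend on $a$.

A quadratic form in independent centred variables with bounded fourth moments has variance at most $C$ times the squared Frobenius norm of its matrix. Lemma B.1(iii) and (A.5) therefore give $\operatorname{var}\|Z_a\|^2\le C\rho_n^4$. Outside an event of probability $C\rho_n^4/\Delta^4$,

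$$
\big|\,\|Z_a\|^2-E\|Z_0\|^2\big|\le\Delta^2/16\qquad\text{for all }|a|\le B .
\tag{A.7}
$$

*The cross terms.* By the same bounds, $\langle g,Z_a\rangle$ is sub-Gaussian with parameter at most $CN^{-1/2}\|g\|\le C\rho_n\|g\|$. Choose $\alpha_*$ with $\Delta_{\alpha_*}\le2\Delta$. For $l\ge0$ let

$$
\mathcal A_l=\{\alpha:2^l\Delta\le\Delta_\alpha<2^{l+1}\Delta\}.
$$

By R.4, $\mathcal A_l$ lies within distance $C2^l\Delta$ of $\alpha_*$. Dudley's entropy bound for subsets of $\mathbb R^{d_\alpha}$ (Vershynin, 2018, Section 8.1) gives

$$
E\sup_{\alpha\in\mathcal A_l}|\langle\mu_a(\alpha),Z_a\rangle|\le C\rho_n2^l\Delta .
$$

Apply Markov's inequality and sum over $l$ and $a$. Outside an event of probability $C\rho_n/\Delta$, we have $|\langle\mu_a(\alpha),Z_a\rangle|\le\Delta_\alpha^2/16$ for all $\alpha$ and $a$. Together with (A.7), this gives

$$
V_0(\alpha)-V_a(\alpha)\ge\Delta_\alpha^2\big(\tfrac12-\tfrac14-\tfrac18\big)\ge\Delta^2/8
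$$

for all $\alpha$ and all $a\ne0$. Hence $\mathscr T_n>0$. ∎

### Proof of Theorem 4.1(2)

*The prior.* Take the $k$-fold tensor product of a compactly supported orthogonal wavelet with $\lceil s\rceil+1$ continuous derivatives (Daubechies, 1992). Its dyadic dilates and translates provide a function $\psi_Q$ supported inside each dyadic cube $Q\subset\mathcal X$. These functions are orthogonal and have mean zero. If $Q$ has side $2^{-l}$, which we call level $l$, then $\|\psi_Q\|^2=c|Q|$, and derivatives of order $i\le\lceil s\rceil+1$ are bounded by $C2^{li}$.

Let $\Lambda$ be a finite set of levels, all at least a large constant $l_0$. At each level in $\Lambda$ we will retain half of the cubes, chosen as a function of $X$. With independent random signs $\varsigma_Q$ and an amplitude $a>0$, put

$$
\theta=f_{\alpha_0}+g,\qquad g=a\sum_Q\varsigma_Q\psi_Q .
$$

Then $\rho=\|g\|\asymp a|\Lambda|^{1/2}$ does not depend on the signs, and $[g]_s\le Ca2^{s\max\Lambda}$.

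We check that $\theta$ is separated from the whole null family. If $\Delta(\theta)<\rho/4$, then $\|g-(f_\alpha-f_{\alpha_0})\|<\rho/4$ for some $\alpha$, and R.4 gives $|\alpha-\alpha_0|\le C\rho$. Covering this set of parameters shows that $\|g-h\|\le\rho/2$ for one of at most $C$ fixed functions $h$, each with $\|h\|\le C\rho$. This forces $\langle g,h\rangle\ge\rho^2/2$. On the other hand,

$$
E\langle g,h\rangle^2=a^2\sum_Q\langle\psi_Q,h\rangle^2\le C2^{-kl_0}\rho^4 .
$$

For $l_0$ large, the prior probability that $\Delta(\theta)<\rho/4$ is thus at most $\epsilon/2$.

Let $\mathbf I$ be the matrix with entries $\psi_Q(x)'\Sigma^{-1}\psi_{Q'}(x)$, and let $\varsigma^*$ be an independent copy of $\varsigma$. If $a^4\|\mathbf I\|_F^2\le1/2$, the chi-squared divergence of the mixture from the null satisfies

$$
1+\chi^2=E\exp(a^2\varsigma'\mathbf I\varsigma^*)\le\det(I-a^4\mathbf I^2)^{-1/2}\le\exp(a^4\|\mathbf I\|_F^2).
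$$

The first inequality follows by replacing each vector of signs in turn with a standard normal vector, using $\cosh x\le e^{x^2/2}$.

If $a^4\|\mathbf I\|_F^2$ is small enough, the total variation distance is at most $\epsilon/2$. If $a2^{s\max\Lambda}$ is also small enough, then $[\theta]_s\le A$. The claimed inequality then holds with $\rho/4$ in place of $c_*\rho_n$. It remains to meet these two requirements with $\rho$ of the order of each term in (1.1).

*The first term.* Use one level $l$, and retain cubes that contain at most $2n2^{-kl}$ of the $x_t$. At least half of the cubes qualify. Lemma B.1(iv) gives $\Sigma\succeq c\tau^2I$, and the supports are disjoint, so $\mathbf I\preceq CM2^{-kl}I$. Thus $\|\mathbf I\|_F^2\le CM^22^{-kl}$. Take $2^l\asymp M^{2/(4s+k)}$ and $a=c2^{-ls}$ with $c$ small. Then $\rho\asymp M^{-2s/(4s+k)}$.

*The second term.* We use the notation of Lemma B.2. Let $\varpi$ be the measure on $\mathbb R^k$ with the following atoms:

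- mass $\ell^2/\tau^2$ at $x_t$, for each $t\in\mathbb T^+$;
- mass $|x_t-x_{t'}|^2/(b\tau^2)$ at each of $x_t$ and $x_{t'}$, for each $(t,t')\in\mathbb E$.

By Lemma B.1(i), its expected total mass is at most $CM(\ell^2+\ell^{2H})\le CN$. With probability at least $1-\epsilon$ the total mass is at most $CN$, where constants now depend on $\epsilon$. At every level we can then retain half of the cubes, each with $\varpi(Q)\le CN2^{-kl}$.

Let $\mathbf I^*$ be the Gram matrix of the retained $\psi_Q$ in the quadratic form on the right of (B.1). Then $0\preceq\mathbf I\preceq\mathbf I^*$, so $\|\mathbf I\|_F\le\|\mathbf I^*\|_F$. A pair $x_t,x_{t'}$ meets the supports of at most two functions at any one level. The bounds on $\psi_Q$ and its gradient therefore give, for $Q'$ at level $l'$,

$$
\sum_{Q\text{ at level }l}|\mathbf I^*_{QQ'}|\le C2^{l+l'}\varpi(Q').
$$

Summing over $l\le l'$ and using symmetry, we obtain

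$$
\|\mathbf I\|_F^2\le C\sum_{l'\in\Lambda}\ \sum_{Q'\text{ at level }l'}2^{4l'}\varpi(Q')^2\le CN^2\sum_{l\in\Lambda}2^{(4-k)l}.
$$

With $c$ small, make the following choices.

- If $k\le3$, take $\Lambda=\{l_0\}$ and $a=cN^{-1/2}$.
- If $k=4$, take $\Lambda=\{l\ge l_0:2^l\le N^{1/(2s)}\}$ and $a=cN^{-1/2}|\Lambda|^{-1/4}$.
- If $k\ge5$, take one level with $2^l\asymp N^{2/(4s+k-4)}$, and $a=c2^{-ls}$.

In each case both requirements hold, and $\rho$ has the order of the second term in (1.1). ∎

### Proof of Corollary 4.1

When $L=1$ we have $n_*=\ell^{-d}$, $M=\ell^{-2\beta}$ and $N=\ell^{-2(\beta-H)}$. By (4.1), $\ell\le n^{-c}$, so $kH<d$ gives R.3. Since $\ell^H\rho_n\ge\ell^\beta$, a suitable $K$ exists when $sd/k>\beta$.

The first term of (1.1) is $O(N^{-1/2})$ exactly when $4sH\ge k(\beta-H)$. The second is $O(N^{-1/2})$ exactly when $k\le3$. When both conditions hold, $J\asymp\ell^{-4H/k}$ satisfies $J^{-s}\le CN^{-1/2}$ and $J^{k/2}/M\le C/N$. These are the only properties of $J$ needed in the proof of Theorem 4.1(1). ∎

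### Proof of Theorem 5.1

Proposition 4.1 allows the present $W$, and (A.4) and (A.5) hold for the present $\Pi$. Intersect its event $\Omega_n$ with the event that $|x_t|\le n+|t|$ for all $t\in\mathbb Z^d$, whose probability tends to one.

Put $\tilde u_t=\sum_iF_iu_{t+i}$. This is a strictly stationary linear process with mean zero. It is obtained from $Du$ by a filter whose transfer function is bounded by $1/(1-\bar\lambda)$, so its spectral density is at most $C\tau^2$.

Define $\tilde V_a$ like $V_a$, with $(Dy)_t$ replaced by

$$
\sum_{|i|_\infty\le S_n/2}F_i\theta(x_{t+i})+\tilde u_t .
$$

By (5.2) and the growth bound on $\theta$, the omitted terms are at most $n^Ce^{-\gamma S_n/4}$, uniformly on $\mathbb T$. Also $\|\mathcal H\|\le n^C$. Hence, for large $n$,

$$
|V_a^{1/2}-\tilde V_a^{1/2}|\le n^{-r}/2,\qquad|a|\le B .
\tag{A.8}
$$

For large $n$, all retained lags $aS_ne_1-h+i$ belong to $\mathcal N$. Lag zero occurs only when $a=0$, and then has coefficient $F_h$.

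(1) If $\theta\in\mathcal P$, then $\theta\in\mathcal S_K$ and $\Pi\theta=0$. By (A.4), $\tilde V_a$ involves only $\tilde u$, so it extends to a stationary sequence in $a$. By (A.8), rejection implies $\tilde V_0>\max_{0<|a|\le B}\tilde V_a$. The proof of Theorem 3.1 bounds the probability of this event by $1/(B+1)$.

(2) Stack the components indexed by $h$, and write $\tilde V_a=\|\mu_a+Z_a\|^2$, where $Z_a$ comes from $\tilde u$. Interpolation gives $\|\Pi\theta\|\ge\Delta-C\rho_n$. As in (A.6), and by the choice of $R_0$,

$$
\|\mu_0\|\ge\Delta/2-C\rho_n,\qquad \|\mu_0\|\le C\Delta+C\rho_n,\qquad\|\mu_a\|\le C\rho_n\ \ (a\ne0).
$$

We may again assume that $\Delta/\rho_n$ is large. The noise and cross terms obey the bounds in the proof of Theorem 4.1(1), and no supremum over $\alpha$ is needed. In addition, $E\|Z_a\|^2\le Cn\tau^2\|\mathcal H\|^2\le Cn\rho_n^2$. Thus, outside an event of probability $C\rho_n/\Delta$, all $a\ne0$ satisfy

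$$
\tilde V_0-\tilde V_a\ge c\Delta^2,\qquad \tilde V_a\le Cn\Delta^2 .
$$

By (4.1) and $\beta/d\le r/2$, it follows that

$$
\tilde V_0^{1/2}-\tilde V_a^{1/2}\ge c\Delta n^{-1/2}\ge cn^{-(r+1)/2}.
$$

The integer $r$ is at least $\beta>1$, so the right side exceeds $2n^{-r}$ for large $n$. By (A.8), the test rejects.

For the lower bound, set $w=0$ and repeat the proof of Theorem 4.1(2) around $f_{\alpha_0}=0$. That proof uses R.4 only through $[f_{\alpha_0}]_s\le A/2$ and the norm equivalence, which holds for $\mathcal P$ modulo constants. Its alternatives tend to zero uniformly, so they satisfy SAR.1. ∎

## Appendix B. Lemmas

**Lemma B.1.** *Under R.1 and R.2, the following hold. Parts (i) and (ii) need only R.1.*

*(i) $E|X(v)-X(v')|^2\le C|v-v'|^{2H}$.*

*(ii) For $0<\ell'\le3$, the covariance matrix of $X$ on any finite subset of a translate of $\ell'\mathbb Z^d$ is at least $c_1\ell'^{2H}I$. If also $\ell'\ge1$, it is at most $CI$.*

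*(iii) If $r\ge\beta$, the spectral density of $Du$ is at most $C\tau^2$.*

*(iv) $f_u(\lambda)\ge c\tau^2\max\{1,(\ell+b|\lambda|)^{-2\beta}\}$.*

*Proof.* For (i), integrate $\min\{1,|\omega|^2|v-v'|^2\}$ against $(1+|\omega|)^{-2H-d}$, using $H<1$.

For (ii), the eigenvalues of the spectral density of the sampled field are of order

$$
\ell'^{-d}\sum_{j\in\mathbb Z^d}\big(1+|\lambda+2\pi j|/\ell'\big)^{-2H-d}\asymp\ell'^{2H}(\ell'+|\lambda|)^{-2H-d}.
$$

Bounds on a spectral density give the same bounds, up to the factor $(2\pi)^d$, on every finite covariance matrix.

For (iii),

$$
|1-e^{\mathrm ib\lambda_1}|^{2r}f_u(\lambda)\le C\min\{1,b|\lambda|\}^{2\beta}\,\delta^{2\nu}|\lambda|^{-2\beta}+C\sigma^2\le C\tau^2 .
$$

For (iv), note that $\delta^{2\nu}(\delta+|\lambda|)^{-2\beta}=\tau^2(\ell+b|\lambda|)^{-2\beta}$. If $b=1$, this is at least $c\tau^2$. If $b\ge2$, minimality of $b$ gives $\sigma^2\ge4^{-\beta}\tau^2$. ∎

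**Lemma B.2.** *Let $\mathbb T^+=\{t\in\mathbb Z^d:|t|_\infty\le3m\}$. Let $\mathbb E$ be the set of pairs $(t,t+he_i)$ with $t\in\mathbb T^+$, $1\le h\le b$ and $1\le i\le d$. Under R.2, for large $n$ and every function $g$, the vector $g(x)=(g(x_t))_{t\in\mathbb T}$ satisfies*

$$
g(x)'\Sigma^{-1}g(x)\le\frac C{\tau^2}\Big\{\ell^2\sum_{t\in\mathbb T^+}g(x_t)^2+\frac1b\sum_{(t,t')\in\mathbb E}\big(g(x_t)-g(x_{t'})\big)^2\Big\}.
\tag{B.1}
$$

*Proof.* Let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz, equal to one on $[0,1]^d$ and zero outside $[-1,2]^d$. Put $v_t=\chi(t/m)g(x_t)$ for $t\in\mathbb Z^d$, and let $\hat v$ be its Fourier transform. For any $z$ supported on $\mathbb T$, Parseval's identity and the Cauchy–Schwarz inequality give

$$
(z'v)^2\le C\,(z'\Sigma z)\int|\hat v|^2/f_u .
$$

Maximizing over $z$ yields $g(x)'\Sigma^{-1}g(x)\le C\int|\hat v|^2/f_u$. Since $\beta\ge1$, Lemma B.1(iv) gives

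$$
1/f_u(\lambda)\le C\tau^{-2}\Big\{\ell^2+\sum_{i=1}^d\min(1,b^2\lambda_i^2)\Big\}.
$$

For $|\omega|\le\pi$ we have

$$
\min(1,b^2\omega^2)\le \frac Cb\sum_{h=1}^b(1-\cos h\omega).
$$

If $b|\omega|\le\pi$, this follows from $1-\cos h\omega\ge2h^2\omega^2/\pi^2$. Otherwise it follows from $\sum_{h=1}^b\cos h\omega\le\pi/(2|\omega|)\le b/2$.

Parseval's identity now gives (B.1) with $v_t$ in place of $g(x_t)$ on the right. Finally, for $(t,t')\in\mathbb E$,

$$
|v_t-v_{t'}|\le|g(x_t)-g(x_{t'})|+C(b/m)|g(x_t)|,
$$

and $b/m\le\ell$. ∎

**Lemma B.3.** *Let $\psi_1,\dots,\psi_{n_0}$ be independent centred random vectors with identity covariance and $|\psi_t|^2\le p\le n_0$. Let $\mathcal R\subset\mathbb R^{n_0}$ be a nonrandom subspace of dimension at most $p$. With probability at least $1-3p\exp\{-(n_0/p)^{1/2}/10\}$,*

$$
\sum_{t=1}^{n_0}(z'\psi_t+v_t)^2\ge n_0|z|^2/4\qquad\text{for all }z\text{ and all }v\in\mathcal R .
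$$

*Proof.* We use two results of Tropp (2012, Theorems 1.1 and 1.6) for independent random matrices $Y_t$ with $\|Y_t\|\le R$.

First, suppose the $Y_t$ are positive semidefinite of order $p_1$, with $\sum EY_t=\mu I$. Then the smallest eigenvalue of $\sum Y_t$ is below $\mu/2$ with probability at most $p_1e^{-\mu/(8R)}$.

Second, suppose the $Y_t$ are centred and $p_1\times p_2$, and that $\sum EY_tY_t'$ and $\sum EY_t'Y_t$ have norms at most $S$. Then

$$
P\Big(\Big\|\sum Y_t\Big\|\ge x\Big)\le(p_1+p_2)\exp\Big\{-\frac{x^2/2}{S+Rx/3}\Big\}.
$$

Let $\Psi$ have rows $\psi_t'$. It has $E|\psi_t|^2\le p$ columns. The first result gives $\Psi'\Psi\succeq(n_0/2)I$, except with probability $pe^{-n_0/(8p)}$.

Let the columns of $U$ be an orthonormal basis of $\mathcal R$, and denote its rows by $U_t'$. Apply the second result to $U'\Psi=\sum U_t\psi_t'$, with $R=\sqrt p$, $S=p$ and $x=\sqrt{n_0}/2$. This gives $\|U'\Psi\|^2\le n_0/4$, except with probability $2p\exp\{-(n_0/p)^{1/2}/10\}$. On both events,

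$$
\min_{v\in\mathcal R}|\Psi z+v|^2=|\Psi z|^2-|U'\Psi z|^2\ge n_0|z|^2/4 .\qquad∎
$$
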